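# Pruning by Orthogonal Cuts: A Short Proof of the Guarantees of Tunable Symmetric Subspace Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tunable Symmetric Subspace Decomposition (T-SSD) of Haseli and Cortés prunes a dictionary of observables using snapshots of a dynamical system. For exact snapshots and dictionary matrices of full column rank, they proved that it terminates, has relative one-step prediction error at most $\epsilon$ on the data, and retains every Koopman-invariant subspace in the span of the dictionary. They also showed that it reduces to Extended Dynamic Mode Decomposition at $\epsilon=1$ and to Symmetric Subspace Decomposition at $\epsilon=0$. We give a short proof of all these statements, for the same algorithm and under the same assumptions. The proof describes a pruning step by the eigenvectors it discards. These lie in the range of a difference of two projections, and this one fact yields both accuracy and retention. Beyond basic linear algebra, the proof uses only the spectral theorem.

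**Keywords:** Koopman operator, Dynamic Mode Decomposition, subspace pruning, orthogonal projections.

## 1. Introduction

The Koopman operator represents a nonlinear system by a linear map on functions. Extended Dynamic Mode Decomposition (EDMD) fits a matrix to this map on the span of a finite dictionary (Williams et al., 2015). Its predictions are exact on an invariant span and can be poor otherwise. Pruning the dictionary can repair this, provided that it removes enough to meet an error tolerance and removes no invariant subspace. This paper shows that, for T-SSD, the two requirements hold for the same elementary reason.

*Literature Review:* Haseli and Cortés (2022) introduced Symmetric Subspace Decomposition (SSD), which extracts the largest subspace that is invariant on the data. Haseli and Cortés (2023a), cited below as [HC], introduced T-SSD and proved the theorem that we revisit. Their proof follows the basis matrices through the iterations. It uses a maximality result for an intersection subroutine, several lemmas on ranks and ranges, and two parallel inductions. It also imports the correctness theorem for SSD. We know of no other proof for T-SSD itself.

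Later work studies other error measures and pruning rules. Haseli and Cortés (2023b) express the worst relative error of EDMD through a consistency matrix, using the spectral theory of pairs of projections of Anderson et al. (1985). This matrix drives Recursive Forward-Backward EDMD (Haseli and Cortés, 2025), which Shah and Cortés (2026a,b) recast and extend using principal vectors. Chen et al. (2026, Proposition 3) give a coordinate-free treatment of the exact recursion $\mathcal S\mapsto\mathcal S\cap\mathcal K\mathcal S$, which involves no tolerance.

*Statement of Contributions:* We prove the guarantees of T-SSD, under the full-rank assumption of [HC], from one lemma about *cuts*. A cut imposes orthogonality to vectors in the range of the current projection difference. The lemma says that a cut by nonzero vectors always removes something and never removes any part of an invariant subspace. Each T-SSD step is a cut, and the theorem follows without any result from the papers above. Since the lemma does not depend on how the vectors are chosen, the same proof covers the efficient and monotone variants of T-SSD. The guarantees for the latter are stated without proof in [HC].

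The theorem is due to Haseli and Cortés, and the geometry behind our lemma is classical. Our contribution is the reduction of one to the other. Remark 5.2 identifies the steps that we borrow.

## 2. Preliminaries

Here we fix notation and recall the algorithms.

### 2.1 Notation

We write $\mathcal R(M)$, $M^H$ and $M^\dagger$ for the range, conjugate transpose and pseudo-inverse of a matrix $M$, and $MS$ for the image of a subspace $S$. The orthogonal projection onto $S$ is $\mathcal P_S$, so that $\mathcal P_{\mathcal R(M)}=MM^\dagger$. The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$. By the spectral theorem, a Hermitian matrix has an orthonormal eigenbasis, and its norm is the largest modulus of an eigenvalue.

All subspaces are complex. This does not affect the algorithms, which compute with real matrices, because a real basis for the range or null space of a real matrix is also a basis over $\mathbb C$. We write $\operatorname{basis}(M)$ and $\operatorname{null}(M)$ for matrices whose columns are real orthonormal bases of these two spaces. A basis of $\{0\}$ is a matrix with no columns, which [HC] encodes by the scalar $0$.

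Following [HC], subspaces $U,U'$ are *$\epsilon$-apart* if $\|\mathcal P_Uv-\mathcal P_{U'}v\|\le\epsilon\|v\|$ for all $v\in U\cup U'$.

### 2.2 Koopman Operator and EDMD

The Koopman operator of the system $x^+=T(x)$ is $\mathcal Kf=f\circ T$. A space of functions $\mathcal L$ is *Koopman-invariant* if $\mathcal K\mathcal L\subseteq\mathcal L$.

Let $D=[d_1,\dots,d_{N_d}]$ be a dictionary of real-valued functions, with complex span $\operatorname{span}(D)$. Given snapshots $y_k=T(x_k)$, $k=1,\dots,N$, let $A,B\in\mathbb R^{N\times N_d}$ have $k$th rows $D(x_k)$ and $D(y_k)$, respectively. If $f=Dc$, then $Ac$ and $Bc$ list the values of $f$ and $\mathcal Kf$ at the points $x_k$. As in [HC], the following is in force throughout.

**Assumption 2.1** *(Full Rank):* $A$ and $B$ have linearly independent columns. □

Let $C$ be a real matrix with independent columns and range $S\subseteq\mathbb C^{N_d}$. The EDMD matrix of the dictionary $DC$ is $K_C=(AC)^\dagger BC$. For $f=DCw$, the EDMD predictor of $\mathcal Kf$ is $\mathfrak P_{\mathcal Kf}=DCK_Cw$. By definition,

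$$AC\,K_C=\mathcal P_{AS}\,BC. \tag{1}$$

Since $AC$ is injective, (1) determines $K_C$. For invertible $R$, the matrix $R^{-1}K_CR$ solves (1) with $CR$ in place of $C$, so it equals $K_{CR}$. Hence two bases of $S$ give similar EDMD matrices.

### 2.3 The SSD and T-SSD Algorithms

Both algorithms are built from one operation. Given a matrix $F$ and a matrix $M$ with independent columns, write

$$\operatorname{null}([M,F])=\begin{bmatrix}L_M\\ L_F\end{bmatrix},\qquad \operatorname{pre}(F,M):=L_F,$$

where $L_F$ is the block that multiplies $F$. This operation computes a preimage:

$$\mathcal R(\operatorname{pre}(F,M))=\{e: Fe\in\mathcal R(M)\}. \tag{2}$$

Indeed, $Fe\in\mathcal R(M)$ exactly when $Ma+Fe=0$ for some $a$. Moreover, $L_F$ has independent columns: $L_Ft=0$ gives $ML_Mt=0$, then $L_Mt=0$, and so $t=0$.

In this notation, Algorithms 2 and 3 of [HC] read as follows.

> **T-SSD.** Given $\epsilon\in[0,1]$, set $C_0=I_{N_d}$. For $i=1,2,\dots$, with $C=C_{i-1}$:
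>
> 1. Form $G=(AC)(AC)^\dagger-(BC)(BC)^\dagger$.
> 2. Let the columns of $V$ be an orthonormal basis for the span of the eigenvectors of $G$ with eigenvalues in $[-\epsilon,\epsilon]$.
> 3. Set $W=\operatorname{pre}(AC,V)$ and $E=\operatorname{basis}\big(W\operatorname{pre}(BCW,V)\big)$.
> 4. Set $C_i=CE$. Stop and return $C_i$ if $E$ has no columns, or has at least as many columns as rows.

SSD (Algorithm 1 of [HC]) is the same loop with Steps 1–3 replaced by $E=\operatorname{pre}(AC,BC)$. When it stops with a square $E$, it returns $C_{i-1}$, which has the same range as $C_i$. We denote its output by $C_{\rm SSD}$.

## 3. Problem Statement

Under Assumption 2.1, we seek a direct proof that T-SSD:

1. stops within $N_d$ iterations [HC, Proposition 5.3];
2. meets the tolerance $\epsilon$ on the data [HC, Theorems 6.1 and 6.2];
3. retains all invariant subspaces and eigenfunctions in $\operatorname{span}(D)$ [HC, Theorem 6.4, Corollary 6.5 and Proposition 6.6];
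4. has EDMD and SSD as its extreme cases [HC, Theorems 7.2 and 7.3].

Together these statements form the main result of [HC]. We collect them in Theorem 5.1.

## 4. T-SSD is a Sequence of Orthogonal Cuts

In this section we prove the key lemma and connect it to the algorithm. For a subspace $S\subseteq\mathbb C^{N_d}$, define the Hermitian matrix

$$G_S=\mathcal P_{AS}-\mathcal P_{BS}.$$

We call $S$ *data-invariant* if $AS=BS$, that is, if $G_S=0$. Both $AS$ and $BS$ have dimension $\dim S$ by Assumption 2.1, so either inclusion between them implies data-invariance.

**Definition 4.1** *(Cut):* The *cut* of $S$ by a subspace $Z\subseteq\mathcal R(G_S)$ is

$$S[Z]=\{c\in S: Ac\perp Z\ \text{ and }\ Bc\perp Z\}.\qquad\square$$

**Lemma 4.2** *(Cuts Make Progress and Spare Invariant Subspaces):* Let $Z$ be a subspace of $\mathcal R(G_S)$. Then:

(a) $S[Z]=S$ if and only if $Z=\{0\}$;

(b) $S[Z]$ contains every data-invariant subspace $J\subseteq S$.

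*Proof.* Let $z\in Z$ and write $z=G_Su$.

(a) If $S[Z]=S$, then $z$ is orthogonal to $AS$ and $BS$. Hence

$$\|z\|^2=z^H(\mathcal P_{AS}u-\mathcal P_{BS}u)=0.$$

The converse is immediate.

(b) Both projections fix each $v\in AJ=BJ$. Hence $z^Hv=u^HG_Sv=0$. ∎

Let $Z_\epsilon(S)$ be the span of the eigenvectors of $G_S$ whose eigenvalues satisfy $|\lambda|>\epsilon$. These are the eigenvectors that T-SSD discards. Each of them satisfies $z=G_S(z/\lambda)$. Therefore $Z=Z_\epsilon(S)$ has the two properties

$$Z\subseteq\mathcal R(G_S),\qquad\quad Z=\{0\}\iff\|G_S\|\le\epsilon. \tag{3}$$

We next restate the two algorithms in terms of subspaces.

**Lemma 4.3** *(The Iterations on Subspaces):* Let $S_i=\mathcal R(C_i)$. Then $S_0=\mathbb C^{N_d}$, and $S_i$ is obtained from $S=S_{i-1}$ by

$$\text{T-SSD: }\ S_i=S[Z_\epsilon(S)],\qquad\quad \text{SSD: }\ S_i=\{c\in S:Ac\in BS\}.$$

Each algorithm stops at the first $i$ with $S_i=\{0\}$ or $S_i=S_{i-1}$.

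*Proof.* The formula for SSD follows from (2). In Step 3 of T-SSD, two applications of (2) give

$$\mathcal R(CW)=\{c\in S:Ac\in\mathcal R(V)\},\qquad \mathcal R(CE)=\{c\in\mathcal R(CW):Bc\in\mathcal R(V)\}.$$

Since $G=G_S$, the spectral theorem gives $\mathcal R(V)=Z_\epsilon(S)^\perp$. This proves the formula for T-SSD.

In both algorithms every $E$, and hence every $C_i$, has independent columns. Thus $E$ has size $\dim S_{i-1}\times\dim S_i$. As $S_i\subseteq S_{i-1}$, Step 4 is the stated stopping rule. ∎

## 5. Cuts Yield Accuracy and Retention

We can now prove the result of Haseli and Cortés in full.

**Theorem 5.1** *(Guarantees of T-SSD):* Let Assumption 2.1 hold and let $\epsilon\in[0,1]$. Then T-SSD stops after at most $N_d$ iterations. Its output $C$, with $S=\mathcal R(C)$, has the following properties.

(a) $\|G_S\|\le\epsilon$. In particular, $\mathcal R(AC)$ and $\mathcal R(BC)$ are $\epsilon$-apart.

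(b) The relative root mean square error on the data is at most $\epsilon$: for every $f\in\operatorname{span}(DC)$,

$$\sum_{k=1}^N|\mathcal Kf(x_k)-\mathfrak P_{\mathcal Kf}(x_k)|^2\le\epsilon^2\sum_{k=1}^N|\mathcal Kf(x_k)|^2.$$

(c) Every Koopman-invariant subspace of $\operatorname{span}(D)$, including the maximal one, lies in $\operatorname{span}(DC_i)$ for every iterate $C_i$, and hence in $\operatorname{span}(DC)$.

(d) Every Koopman eigenfunction $\phi\in\operatorname{span}(D)$ with eigenvalue $\lambda$ has the form $\phi=DCw$ with $K_Cw=\lambda w$.

(e) If $\epsilon=1$, then $\operatorname{span}(DC)=\operatorname{span}(D)$, and $K_C$ is similar to the EDMD matrix $A^\dagger B$.

(f) If $\epsilon=0$, then $\operatorname{span}(DC)=\operatorname{span}(DC_{\rm SSD})$, and $K_C$ is similar to $K_{C_{\rm SSD}}$.

*Proof.* By Lemma 4.3, an iteration of either algorithm that does not stop lowers the dimension and leaves it positive. There are at most $N_d-1$ such iterations, which proves termination. For T-SSD, Lemma 4.2(b) applied at each step shows that

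$$\text{every data-invariant subspace lies in every } S_i. \tag{4}$$

(a) If $S=\{0\}$, then $G_S=0$. Otherwise the last cut removed nothing. Then $Z_\epsilon(S)=\{0\}$ by Lemma 4.2(a), and (3) gives $\|G_S\|\le\epsilon$.

(b) Let $f=DCw$. The values of $\mathcal Kf$ on the data form the vector $v=BCw\in BS$. By (1), those of the predictor form $\mathcal P_{AS}v$. By (a),

$$\|\mathcal P_{AS}v-v\|=\|G_Sv\|\le\epsilon\|v\|.$$

(c) Let $\mathcal L\subseteq\operatorname{span}(D)$ be Koopman-invariant, and put $J=\{c:Dc\in\mathcal L\}$. For each $c\in J$ there is $c'\in J$ with $\mathcal K(Dc)=Dc'$. Evaluating on the data gives $Bc=Ac'$. Thus $BJ\subseteq AJ$, so $J$ is data-invariant and (4) applies.

(d) The line spanned by $\phi$ is Koopman-invariant, so $\phi=DCw$ for some $w$ by (c). Evaluating $\mathcal K\phi=\lambda\phi$ on the data gives $BCw=\lambda ACw$. Multiplying by the left inverse $(AC)^\dagger$ of $AC$ gives $K_Cw=\lambda w$.

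In (e) and (f) it suffices to identify $S$, since bases of the same subspace give similar EDMD matrices.

(e) For every unit vector $v$,

$$v^HG_{S_0}v=\|\mathcal P_{AS_0}v\|^2-\|\mathcal P_{BS_0}v\|^2\in[-1,1].$$

Hence $\|G_{S_0}\|\le1$. By (3), the first cut removes nothing, and $S=S_0$.

(f) By (a) and (4), $S$ is data-invariant and contains every data-invariant subspace. The space $S'=\mathcal R(C_{\rm SSD})$ has the same two properties. Indeed, the stopping rule gives $AS'\subseteq BS'$. Also, an SSD step applied to a subspace $U$ keeps each data-invariant $J\subseteq U$, because $AJ=BJ\subseteq BU$. Hence $S$ and $S'$ contain each other. ∎

**Remark 5.2** *(Origin of the Ingredients):* Lemma 4.2 expresses the classical fact that the range of $\mathcal P_U-\mathcal P_{U'}$ lies in $U+U'$ and is orthogonal to $U\cap U'$; see Halmos (1969) and Anderson et al. (1985). A form of the first inclusion appears in [HC, Section 8], where it serves to save computation. Here it proves accuracy.

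The dimension count, the vanishing of $G_S$ on invariant data, and the error identity in (b) all occur in [HC]. The operator-norm form of (b) appears in Haseli and Cortés (2023b, equation (19)). The argument for SSD in (f) is the standard one for decreasing subspace recursions, as in Chen et al. (2026, Proposition 3). □

## 6. The Same Proof Covers Other Pruning Rules

This section is not needed for Theorem 5.1. Call a cut $S[Z]$ *$\epsilon$-admissible* if $Z$ is spanned by real vectors and satisfies (3).

**Corollary 6.1** *(Any Admissible Cuts Suffice):* Let Assumption 2.1 hold and let $\epsilon\in[0,1]$. Starting from $S_0=\mathbb C^{N_d}$, apply $\epsilon$-admissible cuts until $S_i=\{0\}$ or $S_i=S_{i-1}$. Let $C_i$ be any real basis of $S_i$. Then all conclusions of Theorem 5.1 hold.

*Proof.* The $S_i$ are defined by real linear equations, so they have real bases. The proof of Theorem 5.1 uses no property of $Z_\epsilon(S)$ other than (3). ∎

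**Remark 6.2** *(Efficient T-SSD):* The variant in [HC, Section 8] takes an orthonormal basis $H$ of $AS+BS$. It computes $V$ from $H^TG_SH$ in Step 2 and uses $HV$ in Step 3. We have $Z_\epsilon(S)\subseteq\mathcal R(G_S)\subseteq\mathcal R(H)$, so $H^TG_SH$ represents the restriction of $G_S$ to $\mathcal R(H)$, and

$$\mathcal R(HV)=\mathcal R(H)\cap Z_\epsilon(S)^\perp.$$

Since $Ac,Bc\in\mathcal R(H)$ for every $c\in S$, this variant performs exactly the cuts of T-SSD. □

**Remark 6.3** *(Monotone T-SSD):* The variant in [HC, Remark 6.7] discards a single eigenvector with eigenvalue of largest modulus, provided this modulus exceeds $\epsilon$. This cut is admissible, so Corollary 6.1 applies.

Suppose that ties between eigenvectors are broken independently of $\epsilon$, and let $\epsilon_1\le\epsilon_2$. The two runs agree until they first reach a subspace with $\|G_S\|\le\epsilon_2$. That subspace is the output for $\epsilon_2$, and it contains the output for $\epsilon_1$. The outputs are therefore nested. □

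**Remark 6.4** *(Principal-Vector Pruning):* Let $\theta$ be the largest principal angle between $AS$ and $BS$, and let $u\in AS$ be a corresponding real principal vector, so that $\mathcal P_{AS}(I-\mathcal P_{BS})u=(\sin^2\theta)u$. With the empirical inner product, the single-vector rule of Shah and Cortés (2026a) replaces $S$ by $\{c\in S:Ac\perp u\}$ when $\sin\theta>\epsilon$, and stops otherwise.

The vector $z=G_Su=(I-\mathcal P_{BS})u$ is orthogonal to $BS$, and $z^HAc=(\sin^2\theta)\,u^HAc$ for $c\in S$. The step is therefore the cut by $\operatorname{span}\{z\}$. For two subspaces of equal dimension, the norm of the difference of their projections is the sine of their largest principal angle (Golub and Van Loan, 2013, Sections 2.5 and 6.4). Hence $\sin\theta=\|G_S\|$, and the cut is admissible. □

## 7. Conclusions

For exact snapshots and full-rank dictionary matrices, the guarantees of T-SSD follow from the fact that its discarded eigenvectors lie in the range of the projection difference. A nonzero vector in this range cannot be orthogonal to both data subspaces, so pruning continues until the tolerance is met. Every such vector is orthogonal to their intersection, so invariant subspaces survive. As in [HC], the error bound concerns one-step prediction on the given snapshots.

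## References

Anderson, W. N., Harner, E. J., and Trapp, G. E. (1985). Eigenvalues of the difference and product of projections. *Linear and Multilinear Algebra*, 17, 295–299.

Chen, S., Mezić, I., and Tang, S. (2026). Beyond invariant dictionary: Data-driven Koopman spectral recovery with filtered extended dynamic mode decomposition. arXiv:2608.02661.

Golub, G. H., and Van Loan, C. F. (2013). *Matrix Computations*, 4th edition. Johns Hopkins University Press.

Halmos, P. R. (1969). Two subspaces. *Transactions of the American Mathematical Society*, 144, 381–389.

Haseli, M., and Cortés, J. (2022). Learning Koopman eigenfunctions and invariant subspaces from data: Symmetric Subspace Decomposition. *IEEE Transactions on Automatic Control*, 67, 3442–3457.

[HC] Haseli, M., and Cortés, J. (2023a). Generalizing dynamic mode decomposition: Balancing accuracy and expressiveness in Koopman approximations. *Automatica*, 153, 111001. arXiv:2108.03712.

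Haseli, M., and Cortés, J. (2023b). Temporal forward-backward consistency, not residual error, measures the prediction accuracy of extended dynamic mode decomposition. *IEEE Control Systems Letters*, 7, 649–654. arXiv:2207.07719.

Haseli, M., and Cortés, J. (2025). Recursive forward-backward EDMD: Guaranteed algebraic search for Koopman invariant subspaces. *IEEE Access*, 13.

Shah, D., and Cortés, J. (2026a). A unified algebraic framework for subspace pruning in Koopman operator approximation via principal vectors. arXiv:2603.29001.

Shah, D., and Cortés, J. (2026b). Subspace pruning via principal vectors for accurate Koopman-based approximations. arXiv:2605.13135.

Williams, M. O., Kevrekidis, I. G., and Rowley, C. W. (2015). A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition. *Journal of Nonlinear Science*, 25, 1307–1346.
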